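# A Sharp Dimension Threshold for Bootstrapping the Condition Number of Tyler's M-Estimator under Elliptical Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be Tyler's M-estimator, computed from $n$ observations from an elliptically symmetric distribution on $\mathbf R^p$ with known center and scatter matrix $\Sigma$. A quantile of the condition number of $\Sigma^{-1}V$ yields simultaneous confidence bounds for correlations, and in fixed dimension it can be estimated by the bootstrap. Assuming that $n^\delta\le p\le n^{1-\delta}$ for some $\delta>0$, we show that Efron's bootstrap is consistent for this condition number if, and only if, $p=o(n^{3/5})$. The same is true for the sample covariance matrix of Gaussian data with known mean. If also $p\le n^{0.68}$, the bootstrap distribution of the logarithmic condition number is asymptotically the true one shifted by $6(p/n)^{3/2}$ and $2(p/n)^{3/2}$, respectively. For Tyler's estimator the threshold is the same throughout a class of exchangeable weights with unit variance. The proofs rest on a Cornish–Fisher expansion in operator norm for random compressions of a diagonal matrix.

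**Keywords and phrases:** bootstrap, condition number, Cornish–Fisher expansion, dimensional asymptotics, elliptical symmetry, M-functional

## 1 Introduction

Let $V_n$ be an estimator for a scatter matrix $\Sigma_n$, based on $n$ observations in $\mathbf R^p$, and let $\gamma(\Sigma_n^{-1}V_n)$ be the ratio of the extreme eigenvalues of $\Sigma_n^{-1}V_n$. On Fisher's arctanh scale, the correlation of any two linear combinations is estimated with an error of at most $\frac12\log\gamma(\Sigma_n^{-1}V_n)$. Thus a single quantile provides confidence intervals for all these correlations at once.

Dümbgen (1997, 1998) proved two kinds of results about this condition number for Tyler's (1987) M-estimator. In fixed dimension, its distribution is estimated consistently by the bootstrap. Under elliptical symmetry, as $p\to\infty$ and $p/n\to0$,

$$(1.1)\qquad \gamma(\Sigma_n^{-1}V_n)=1+4(p/n)^{1/2}+o_p\big((p/n)^{1/2}\big).$$

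The present paper treats the question lying between these two results: up to which dimension does the bootstrap remain valid?

Earlier answers concern the sample covariance matrix and leave a wide gap. Beran and Srivastava (1985) treat fixed $p$. The guarantee of Han, Xu and Zhou (2018) for the operator norm covers dimensions up to about $n^{1/9}$, and the dimension-free results of Lopes, Erichson and Mahoney (2023) require decaying eigenvalues, which a standardized matrix does not have. On the negative side, El Karoui and Purdom (2019) demonstrate that the bootstrap fails for spectral statistics if $p$ is proportional to $n$; see also Xie (2026) on multiplier schemes. These papers admit more general distributions than we do. For Tyler's estimator, Zhang, Cheng and Singer (2016) and Lau and Ramachandran (2025) describe the first-order error in high dimension. We are not aware of an exact threshold for either estimator.

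We show that, for $n^\delta\le p\le n^{1-\delta}$, the threshold is $p\asymp n^{3/5}$. This holds for Tyler's estimator under elliptical symmetry and for the Gaussian sample covariance matrix, the center being known. In particular the bootstrap may be consistent although the number of parameters exceeds $n$ by a power of $n$. In both models the condition number is a pivot, so they serve as benchmarks. Failure carries over to every model containing them, whereas consistency is proved for these two models only.

The exponent has a simple explanation. For Gaussian data, the bootstrap version of $\Sigma_n^{-1}V_n$ has the spectrum of $U'\operatorname{diag}(w)U$, where $w$ is the vector of resampling weights and $U$ is a random orthonormal $p$-frame in $\mathbf R^n$. The matrix $\Sigma_n^{-1}V_n$ admits the same representation, with $w$ replaced by the eigenvalues of a square Wishart matrix. Efron's weights are nearly Poisson, with central moments $1,1,4$ of orders two to four. The Wishart eigenvalues are nearly free Poisson, with central moments $1,1,3$. The mismatch moves the extreme eigenvalues by an amount of order $(p/n)^{3/2}$, while their random fluctuations are of order $n^{-1/2}p^{-1/6}$.

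Section 2 defines the models, and Section 3 states the main results. Section 4 makes the explanation above rigorous and passes from unconditional to conditional distributions. Section 5 refines Dümbgen's linear expansion; the nonlinearity of Tyler's estimator turns out to triple the bias of Efron's bootstrap. Section 6 contains the proofs.

## 2 The two models and the resampling schemes

Let $\mathbf M$ be the space of symmetric $p\times p$ matrices, with operator norm $\|\cdot\|$ and ordered eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. A prime denotes transposition. Throughout, $n\to\infty$ and $p=p_n$ satisfies

$$(2.1)\qquad n^\delta\le p\le n^{1-\delta}\quad\text{for some fixed }\delta>0 .$$

We write

$$\epsilon:=(p/n)^{1/2},\qquad s_n:=\epsilon\,p^{-2/3},\qquad t_n:=2\log\frac{1+\epsilon}{1-\epsilon}.$$

Let $G(x):=p|x|^{-2}xx'$ and $G(Q):=\int G\,dQ$ for a distribution $Q$ on $\mathbf R^p\setminus\{0\}$, and let $AQ$ be the image of $Q$ under a matrix $A$. Tyler's functional $\Sigma(Q)$ is the positive definite solution $M$ of $G(M^{-1/2}Q)=I$ with trace $p$, provided that it exists and is unique. For nonsingular $A$, the matrix $\Sigma(AQ)$ is a positive multiple of $A\Sigma(Q)A'$.

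The observations $\mathbf y_1,\dots,\mathbf y_n$ are independent and identically distributed, and $\Sigma_n$ is positive definite. We consider two models, each with a functional $V(\cdot)$.

**Model T.** Here $\mathbf y_i=R_i\Sigma_n^{1/2}\mathbf u_i$, where $\mathbf u_i$ is uniform on the unit sphere and $R_i>0$ is independent of $\mathbf u_i$ with arbitrary distribution. We take $V(Q):=\Sigma(Q)$.

**Model C.** Here $\mathbf y_i\sim\mathcal N_p(0,\Sigma_n)$ and $V(Q):=\int xx'\,Q(dx)$.

Let $w=(w_i)_{i\le n}$ be exchangeable nonnegative weights with sum $n$, independent of the data (cf. Præstgaard and Wellner 1993). With $\widehat P_n:=n^{-1}\sum_i\delta_{\mathbf y_i}$ and $\widehat P_n^*:=n^{-1}\sum_iw_i\delta_{\mathbf y_i}$, define

$$T_n:=\log\gamma\big(\Sigma_n^{-1}V(\widehat P_n)\big),\qquad T_n^*:=\log\gamma\big(V(\widehat P_n)^{-1}V(\widehat P_n^*)\big).$$

These are set to $\infty$ if an estimator is undefined or singular. Conditional probability given the data is denoted by $\mathbb P^*$.

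We assume that for constants $\mu_2=1,\mu_3,\mu_4$ and $C$,

$$(2.2)\qquad n^{-1}\sum_i(w_i-1)^k=\mu_k+O_p(n^{-1/2})\ \ (k=2,3,4),\qquad \mathbb P\{\max_iw_i\le(\log n)^C\}\to1 .$$

In Model T we assume in addition that

$$(2.3)\qquad \mathbb P\{\text{the }w_i\text{ take at most }(\log n)^C\text{ different values}\}\to1 .$$

Efron's multinomial weights satisfy these conditions with $(\mu_3,\mu_4)=(1,4)$; the required variance bounds follow from the Efron–Stein inequality. Half-sampling gives $(\mu_3,\mu_4)=(0,1)$.

## 3 The bootstrap in high dimension

In this section (2.1), (2.2) and, in Model T, (2.3) are in force. Define

$$\beta:=\begin{cases}2(\mu_4-\mu_3^2)&\text{in Model T},\\ 2(\mu_4-\mu_3^2-2\mu_3)&\text{in Model C}.\end{cases}$$

For Efron's bootstrap, $\beta=6$ in Model T and $\beta=2$ in Model C.

**Theorem 3.1** *The sequence $(T_n-t_n)/s_n$ is tight, and each of its subsequential limit distributions has a log-concave density.*

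**[a]** *If $p\le n^{0.68}$, then*

$$\sup_t\Big|\mathbb P^*\big\{T_n^*-\beta(p/n)^{3/2}\le t\big\}-\mathbb P\{T_n\le t\}\Big|\to_p0 .$$

**[b]** *If $p/n^{3/5}\to\infty$, then*

$$T_n=t_n+o_p\big((p/n)^{3/2}\big)\quad\text{and}\quad T_n^*=t_n+(\beta+o_p(1))(p/n)^{3/2}.$$

Fix $\alpha\in\,]0,1[$, and let $q_n^*$ be the $(1-\alpha)$-quantile of $T_n^*$ under $\mathbb P^*$.

**Corollary 3.2** *If $\beta\ne0$, the following statements are equivalent.*

**[a]** $p=o(n^{3/5})$.

**[b]** $\sup_t|\mathbb P^*\{T_n^*\le t\}-\mathbb P\{T_n\le t\}|\to_p0$.

**[c]** $\mathbb P\{T_n\le q_n^*\}\to1-\alpha$.

*If $\beta>0$ and $p/n^{3/5}\to\infty$, then the supremum in* [b] *tends to one in probability, and the coverage probability in* [c] *tends to one.*

**Remark 3.3** By Pearson's inequality, $\mu_4\ge1+\mu_3^2$. Hence $\beta\ge2$ in Model T, and no weights satisfying (2.2) and (2.3) move the threshold for Tyler's estimator. However, by Theorem 3.1 [a], the corrected critical value $q_n^*-\beta(p/n)^{3/2}$ is asymptotically exact for $p\le n^{0.68}$.

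For a single extreme eigenvalue the third moment of the weights matters more.

**Theorem 3.4** *In Model C, replace $\log\gamma$ with $\lambda_1$ in the definitions of $T_n$ and $T_n^*$. If $\mu_3\ne1$, statement* [b] *of Corollary 3.2 holds if, and only if, $p=o(n^{3/7})$. If $\mu_3=1$ and $\mu_4\ne3$, it holds if, and only if, $p=o(n^{3/5})$.*

## 4 A Cornish–Fisher expansion for random compressions

Following Erdős, Knowles and Yau (2013), we write $X\prec r$ or $X=O_\prec(r)$ if $\mathbb P\{\|X\|>n^\kappa r\}=O(n^{-N})$ for all $\kappa,N>0$. For nonrandom $X$ this means $\|X\|\le n^{o(1)}r$.

A vector $f\in\mathbf R^n$ is identified with a diagonal matrix, so products of vectors are componentwise. Put $\bar f:=n^{-1}\sum_if_i$. Orthogonality refers to the inner product $\overline{fg}$. We call $f$ *tame* if it is nonrandom and $\max_i|f_i|\prec1$, and *standardized* if $\bar f=0$ and $\overline{f^2}=1$. Our statements concern arbitrary sequences of tame vectors. They therefore hold uniformly over all vectors obeying a common bound $n^{o(1)}$.

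Let $U$ be uniformly distributed on $\{U\in\mathbf R^{n\times p}:U'U=I\}$, and define

$$M_f:=\epsilon^{-1}U'(f-\bar f)U .$$

The limiting spectrum of such compressions is known from free probability (Nica and Speicher 1996). We need a much finer description. It starts with the regression of one compression on others.

**Theorem 4.1** *Let $m\in\{1,2\}$, and let $d_1,\dots,d_m,g$ be tame. Suppose that $1,d_1,\dots,d_m$ are orthonormal and that $g$ is orthogonal to them.*

**[a]** *Then $\mathbb E(M_g\,|\,M_{d_1},\dots,M_{d_m})\prec\epsilon+1/p$.*

**[b]** *If $m=1$ and $d:=d_1$, then $\mathbb E(M_g\,|\,M_d)=q(M_d)+O_\prec(\epsilon^3+1/p)$, where*

$$q(x):=\epsilon\,\overline{gd^2}\,\big(x^2-1-\epsilon\,\overline{d^3}\,(2x^3-3x)\big)+\epsilon^2\,\overline{gd^3}\,(x^3-2x).$$

For standardized $d$ with $m_k:=\overline{d^k}$, define

$$\Psi_d(x):=x-\frac{\epsilon m_3}{3}(x^2-1)+\epsilon^2\Big(\frac{m_3^2}{18}(8x^3-11x)-\frac{m_4}{4}(x^3-2x)\Big),$$

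$$e_\pm(d):=\pm2+m_3\epsilon\pm(m_4-m_3^2-2)\epsilon^2 .$$

The distribution of $\Psi_d(M_d)$ is nearly free of $d$. This is in the spirit of the approximate transport maps of Bekerman, Figalli and Guionnet (2015) and Figalli and Guionnet (2016), although we make no use of a density of $M_d$. Lipschitz constants always refer to the operator norm.

**Theorem 4.2** *Let $d_0,d_1$ be tame and standardized. Uniformly over all $1$-Lipschitz functions $\Phi$ on $\mathbf M$,*

$$\mathbb E\,\Phi\big(\Psi_{d_1}(M_{d_1})\big)-\mathbb E\,\Phi\big(\Psi_{d_0}(M_{d_0})\big)\prec\epsilon^3+1/p .$$

Let $X$ be an $n\times p$ matrix with independent standard normal entries and rows $\mathbf x_i'$. Put

$$S_f:=n^{-1}\sum_if_i\mathbf x_i\mathbf x_i',\qquad A_0:=\epsilon^{-1}(S_1-I),\qquad \rho:=\epsilon^3+p^{-1}+n^{-1/2}.$$

For sufficiently small $\kappa>0$,

$$(4.1)\qquad n^\kappa\rho=o(p^{-2/3})\ \text{ if }p\le n^{0.68},\qquad n^\kappa(\rho+p^{-1/2})=o(\epsilon^2)\ \text{ if }p>n^{0.68}.$$

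**Corollary 4.3** *Let $d$ be tame and standardized.*

**[a]** *One can couple $M_d$ with $A_0$ such that for every $\kappa>0$,*

$$\lambda_1(M_d)-e_+(d)=(1+o_p(1))\big(\lambda_1(A_0)-2-\epsilon\big)+O_p(n^\kappa\rho),$$

$$\lambda_p(M_d)-e_-(d)=(1+o_p(1))\big(\lambda_p(A_0)+2-\epsilon\big)+O_p(n^\kappa\rho).$$

**[b]** *If $p\le n^{0.68}$, then for $A\in\{A_0,M_d\}$ and $k\in\{1,p\}$,*

$$\sum_j\big(|\lambda_k(A)-\lambda_j(A)|+p^{-1/2}\big)^{-1}=O_p(p).$$

In the bootstrap, $U$ is frozen and only $d$ is random. The next theorem shows that this makes little difference.

**Theorem 4.4** *Let $d$ be a random, exchangeable, standardized vector, independent of $U$, whose components obey a nonrandom bound $n^{o(1)}$. Let $\Phi$ be an $L$-Lipschitz function on $\mathbf M$ which depends on the eigenvalues only. Then*

$$\operatorname{Var}\big(\mathbb E(\Phi(M_d)\,|\,U)\big)\prec L^2p^{-1}(\epsilon^2+n^{-1/2}).$$

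## 5 A refined expansion of $\Sigma(\cdot)$ for weighted samples

Let $\mathbf z_i:=p^{1/2}\mathbf x_i/|\mathbf x_i|$ and $G_f:=n^{-1}\sum_if_i\mathbf z_i\mathbf z_i'$. Up to a logarithm, the linear expansion of Dümbgen (1997, Theorem 5.4) has a remainder of order $\epsilon^2$. The effect in Theorem 3.1 is of order $\epsilon^3$. At this precision, the nonlinearity of $\Sigma(\cdot)$ amounts to a change of weights. Such effective weights are familiar from the proportional regime (Couillet, Pascal and Silverstein 2015).

**Theorem 5.1** *Let $w\ge0$ be tame with $\bar w=1$. Put $Q_w:=n^{-1}\sum_iw_i\delta_{\mathbf z_i}$ and $\tilde w:=w+\epsilon^2w^2$. Then $\Sigma(Q_w)$ is well defined with probability $1-O(n^{-N})$ for every $N$, and for a random scalar $c>0$,*

$$c\,\Sigma(Q_w)=G_{\tilde w}+O_\prec(\epsilon\rho).$$

It remains to replace the $\mathbf z_i$ with the Gaussian vectors $\mathbf x_i$. The norm bound for this perturbation is too weak for our purpose, but the extreme eigenvalues move by less.

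**Theorem 5.2** *Let $(A,B)$ be either $(A_0,\ \epsilon^{-1}(G_1-I))$ or*

$$\big(\epsilon^{-1}S_1^{-1/2}S_dS_1^{-1/2},\ \ \epsilon^{-1}G_1^{-1/2}G_dG_1^{-1/2}\big),$$

*where $d$ is tame and standardized and has $n^{o(1)}$ different values. Then $A-B\prec p^{-1/2}$. If $p\le n^{0.68}$, then $\lambda_k(A)-\lambda_k(B)=o_p(p^{-2/3})$ for $k\in\{1,p\}$.*

In the second case $A=M_d$, with the uniformly distributed frame $U=n^{-1/2}XS_1^{-1/2}$.

## 6 Proofs

### 6.1 Standard facts

If $\|Y\|\le n^C$ and $r\ge n^{-C}$ is nonrandom, then $Y\prec r$ is equivalent to $\mathbb E\|Y\|^k\prec r^k$ for all $k$. Such bounds are thus preserved by conditional expectations. We write $\tau:=p^{-1}\operatorname{trace}$ and use the following known results.

**(F1)** If $\mathbf u$ is uniform on the unit sphere of $\mathbf R^k$ and $N$ is symmetric, then $\mathbb P\{|\mathbf u'N\mathbf u-\operatorname{trace}(N)/k|>t\|N\|\}\le2e^{-ckt^2}$. If $N\ge0$ and $k\le n$, then $\mathbf u'N\mathbf u\prec\operatorname{trace}(N)/k$.

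**(F2)** For smooth $h$ and $k\ge2$, $\mathbb E|h(U)-\mathbb Eh(U)|^k\le C_kn^{-k/2}\,\mathbb E|\nabla h(U)|^k$, where $\nabla$ is the gradient along the manifold of frames in the Frobenius metric. This follows from the Poincaré inequality on $SO(n)$; see Meckes (2019, Chapter 5).

**(F3)** Let $Y_1,\dots,Y_n\in\mathbf M$ be independent with $\mathbb E\|Y_i\|^k\le n^{C_k}$ for all $k$. If $\sum_iY_i^2\prec r^2$ with nonrandom $r\ge n^{-C}$, then $\sum_i(Y_i-\mathbb EY_i)\prec r$. This follows from symmetrization and Tropp (2012, Theorem 4.1).

**(F4)** The singular values of a $k\times p$ standard Gaussian matrix are at most $k^{1/2}+p^{1/2}+t$ and, if $k\ge p$, at least $k^{1/2}-p^{1/2}-t$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

**(F5)** Each of $p^{2/3}(\lambda_1(A_0)-2-\epsilon)$ and $-p^{2/3}(\lambda_p(A_0)+2-\epsilon)$ converges in distribution to the Tracy–Widom law $\mathrm{TW}_1$ (Feldheim and Sodin 2010, Theorems I.1.1 and I.1.2). This law is not symmetric about any point, because its two tails decay at different rates (Ramírez, Rider and Virág 2011).

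### 6.2 Proofs for Section 4

A *word* is a product of a fixed number of *letters* $M_f$ with tame, centered $f$. The empty word is $I$. A *polynomial* is a linear combination of boundedly many words with nonrandom coefficients $O_\prec(1)$. Every word $W$ satisfies

$$(6.1)\qquad W\prec1\quad\text{and}\quad\tau(W)-\mathbb E\tau(W)\prec1/p .$$

The first bound follows from (F1) and a $1/4$-net of the unit sphere of $\mathbf R^p$ with at most $9^p$ points. The second follows from (F2), because $|\nabla\tau(W)|\prec\epsilon^{-1}p^{-1/2}$. In particular, $\tau(M_f)\prec1/p$.

Put $\Pi:=I_n-UU'$. For centered $f,g$ let

$$(6.2)\qquad C_{f,g}:=U'f\Pi gU=\overline{fg}\,I+\epsilon M_{fg}-\epsilon^2M_fM_g .$$

Let $E_{ab}$ be the $p\times p$ matrix units, and let $\partial^g_{ab}$ be the derivative along the tangent field $\epsilon\Pi gUE_{ab}$. Then

$$\partial^g_{ab}M_f=C_{f,g}E_{ab}+E_{ba}C_{f,g}',$$

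so that for arbitrary $Y_1,Y_2\in\mathbf R^{p\times p}$,

$$(6.3)\qquad \sum_{a,b}\big(Y_1(\partial^g_{ab}M_f)Y_2\big)_{ab}=\operatorname{trace}(Y_1C_{f,g})\operatorname{trace}(Y_2)+\operatorname{trace}(Y_1Y_2'C_{f,g}).$$

**Lemma 6.1** *For centered $g$ and smooth $Y=Y(U)\in\mathbf R^{p\times p}$,*

$$\mathbb E\Big((1-\epsilon^2)\operatorname{trace}(M_gY)+\epsilon^2\tau(M_g)\operatorname{trace}(Y)\Big)=p^{-1}\,\mathbb E\sum_{a,b}\partial^g_{ab}Y_{ab}.$$

**Proof of Lemma 6.1:** Let $J_{ij}:=e_ie_j'-e_je_i'\in\mathbf R^{n\times n}$, and let $\partial_{ij}$ be the derivative along $J_{ij}U$. By rotation invariance, $\mathbb E\,\partial_{ij}h=0$ for smooth $h$. With $N:=UE_{ab}U'$ we have $\Pi gUE_{ab}=\sum_{i,j}(\Pi gN)_{ij}J_{ij}U$. Hence

$$\mathbb E\,\partial^g_{ab}h=-\epsilon\,\mathbb E\Big(h\sum_{i,j}\partial_{ij}(\Pi gN)_{ij}\Big).$$

Writing $J$ for $J_{ij}$, one has $\partial_{ij}(\Pi gN)=J\Pi gN-\Pi JgN+\Pi gJN-\Pi gNJ$. Moreover $\sum_{i,j}(AJ_{ij}B)_{ij}=\operatorname{trace}(A)\operatorname{trace}(B)-\operatorname{trace}(AB')$, and $\Pi$ annihilates $N$ and $N'$ from both sides. The sum above therefore equals

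$$\operatorname{trace}(\Pi g)\,\delta_{ab}-(n-p)(U'gU)_{ab}=-\epsilon p\,\tau(M_g)\delta_{ab}-\epsilon(n-p)(M_g)_{ab}.$$

Now take $h=Y_{ab}$ and sum over $a,b$. $\square$

**Proof of Theorem 4.1:** Let $A_j:=M_{d_j}$ and $\mathcal F:=\sigma(A_1,\dots,A_m)$.

*Step 1.* We claim that for words $W_1,W_2$ and any integer $K$ there are polynomials $L_0,L_1$ with

$$(6.4)\qquad \mathbb E(W_1M_gW_2\,|\,\mathcal F)=\mathbb E(L_0+\epsilon L_1\,|\,\mathcal F)+O_\prec(\epsilon^K+1/p).$$

Here all words of $L_0$ are shorter than $W_1M_gW_2$, and $L_0=0$ if $W_1=W_2=I$. This implies part [a].

We integrate by parts along fields which leave the $A_j$ unchanged. Define the block matrices $\mathcal B:=(C_{d_i,d_j})_{i,j\le m}$ and $\mathcal C:=(C_{d_i,g})_{i\le m}$. By (6.2), each block of $\mathcal B-I$ and of $\mathcal C$ is $\epsilon$ times a polynomial.

Fix an integer $k$ with $p\epsilon^{2k}\le1/n$. Let $\chi$ be a fixed smooth function of $\operatorname{trace}((\mathcal B-I)^{2k})$ which equals one below $4^{-2k}$ and zero above $2^{-2k}$. Then $\|\mathcal B-I\|\le1/2$ on the support of $\chi$. Both $1-\chi$ and $\nabla\chi$ vanish outside an event whose probability is smaller than any power of $1/n$. All quantities below are bounded by a power of $n$, so this event is negligible.

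Let $H_1,\dots,H_m$ be the blocks of $\mathcal B^{-1}\mathcal C$. For any $p\times p$ matrix $N$, the derivative of each $A_i$ along

$$(6.5)\qquad \epsilon\,\Pi\Big(gU-\sum_jd_jUH_j\Big)N$$

is zero, because $C_{d_i,g}=\sum_jC_{d_i,d_j}H_j$.

Let $\Xi\in\mathbf R^{p\times p}$ be a smooth function of $(A_1,\dots,A_m)$, and put $Y:=\chi W_2\Xi W_1$. Apply Lemma 6.1 to $(g,Y)$ and to each $(d_j,-H_jY)$, and add the results. The derivatives of $\Xi_{ab}$ combine to its derivative along (6.5) with $N=\chi W_2E_{ab}W_1$, so they cancel. What remains is an identity $\mathbb E\operatorname{trace}(\Xi\mathcal R_1)=\mathbb E\operatorname{trace}(\Xi\mathcal R_2)$, where $\mathcal R_1,\mathcal R_2$ do not depend on $\Xi$. Thus $\mathbb E(\mathcal R_1|\mathcal F)=\mathbb E(\mathcal R_2|\mathcal F)$.

The left-hand sides give

$$\mathcal R_1=(1-\epsilon^2)\,W_1\Big(M_g-\sum_jA_jH_j\Big)W_2+O_\prec(1/p).$$

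On the right-hand sides, use the product rule and $\partial\mathcal B^{-1}=-\mathcal B^{-1}(\partial\mathcal B)\mathcal B^{-1}$. Apart from derivatives of $\chi$, every term is $p^{-1}$ times an expression (6.3), with $\Xi$ occurring in exactly one of $Y_1,Y_2$. The second summand of (6.3) contributes $O_\prec(1/p)$ to $\mathcal R_2$. The first contributes a term $\tau(N_1)N_2$, where $N_1,N_2$ are products of polynomials and blocks of $\mathcal B^{-1}$.

Replace $\mathcal B^{-1}$ with $\sum_{l<K}(I-\mathcal B)^l$, and replace each normalized trace with its expectation. By (6.1) the total error is $O_\prec(\epsilon^K+1/p)$, and only polynomials remain. Every term involving some $H_j$ or its derivative carries a factor $\epsilon$. A term of $\mathcal R_2$ without such a factor arises only when $\partial^g_{ab}$ hits a letter $M_f$ of $W_1$ or $W_2$ and the summand $\overline{fg}\,I$ of (6.2) is chosen. Such a term has lost the letters $M_f$ and $M_g$. This proves (6.4).

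*Step 2.* From now on $m=1$ and $A:=M_d$. For every word $W$ and every $K$ there is a real polynomial $\tilde q$ of bounded degree, with nonrandom coefficients $O_\prec(1)$, such that

$$(6.6)\qquad \mathbb E(W\,|\,A)=\tilde q(A)+O_\prec(\epsilon^K+1/p).$$

This is trivial for $K=0$. Assuming it for $K-1$, we use induction on the length of $W$. Each letter is a multiple of $A$ plus a letter $M_f$ with $f$ orthogonal to $1$ and $d$. So we may assume that $W$ is a power of $A$ or has the form treated in (6.4). In the latter case the induction on the length applies to $L_0$, and the induction on $K$ applies to $L_1$.

*Step 3.* It remains to identify $\tilde q$ for $W=M_g$ and $K=3$. Consider the formal series

$$\Gamma:=\sum_{k\ge0}x^{-k-1}\,\mathbb E\tau(A^k),\qquad \Gamma_f:=\sum_{k\ge0}x^{-k-1}\,\mathbb E\tau(M_fA^k).$$

Error terms are understood for each coefficient separately. Lemma 6.1 with $Y=A^k$, together with (6.1)–(6.3), gives for tame, centered $f$

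$$\Gamma_f=\overline{fd}\;\Gamma^2+\epsilon\,\Gamma\,\Gamma_{fd}+\epsilon^2(1-x\Gamma)\Gamma_f+O_\prec(1/p).$$

Iterate this identity, starting from $f=g$ and from $f=d$. Since $\Gamma_f=\Gamma_{f-\bar f}$ and $\Gamma_d=x\Gamma-1$, we obtain

$$\Gamma_g=\epsilon\,\overline{gd^2}\,\Gamma^3+\epsilon^2\,\overline{gd^3}\,\Gamma^4+O_\prec(\epsilon^3+1/p),$$

$$(6.7)\qquad \Gamma^2=x\Gamma-1-\epsilon m_3\Gamma^3+O_\prec(\epsilon^2+1/p).$$

Write $\equiv$ for equality up to polynomials in $x$. Multiplying (6.7) by $\Gamma$ and by $\Gamma^2$ yields

$$\Gamma^3\equiv(x^2-1)\Gamma-\epsilon m_3(x\Gamma^3+\Gamma^4)+O_\prec(\epsilon^2+1/p),\qquad \Gamma^4\equiv(x^3-2x)\Gamma+O_\prec(\epsilon+1/p).$$

Consequently $\Gamma_g\equiv q\,\Gamma+O_\prec(\epsilon^3+1/p)$. Together with (6.6), this means that

$$\mathbb E\tau\big((\tilde q-q)(A)A^k\big)\prec\epsilon^3+1/p\quad\text{for each }k.$$

By (6.7), the moments $\mathbb E\tau(A^k)$ converge to those of the semicircle law, whose Hankel matrices are nonsingular. Hence all coefficients of $\tilde q-q$ are $O_\prec(\epsilon^3+1/p)$. $\square$

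**Proof of Theorem 4.2:** By mollifying, we may assume that $\Phi$ is smooth. Then $\nabla\Phi$ has trace norm at most one. Permuting $d$ does not change the law of $M_d$, so let $d_0,d_1$ be increasing. Then $\overline{d_0d_1}\ge0$, and $(1-t)d_0+td_1$ has mean square at least $1/2$ for $t\in[0,1]$.

Let $d_t$ be the standardized version of this vector, and put $g:=\dot d_t$, the dot denoting $d/dt$. Then $g$ is tame and orthogonal to $1$ and $d_t$. The moments of $d_t$ satisfy $\dot m_3=3\,\overline{gd_t^2}$ and $\dot m_4=4\,\overline{gd_t^3}$.

Write $A=M_{d_t}$ and $\Psi=\Psi_{d_t}$. The derivative of $\Phi(\Psi(A))$ with respect to $t$ is affine in $\dot A=M_g$, with coefficients depending on $A$ only. By Theorem 4.1 [b],

$$\frac{d}{dt}\,\mathbb E\,\Phi(\Psi(A))=\mathbb E\operatorname{trace}\Big(\nabla\Phi(\Psi(A))\,\big(\dot\Psi+q\,\partial_x\Psi\big)(A)\Big)+O_\prec(\epsilon^3+1/p).$$

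In $\dot\Psi+q\,\partial_x\Psi$ the terms of order $\epsilon$ cancel, and so do the terms of order $\epsilon^2$ containing $\dot m_4$. The remaining coefficient of $\epsilon^2$ is

$$\frac{m_3\dot m_3}{9}\Big((8x^3-11x)-3(2x^3-3x)-2x(x^2-1)\Big)=0 .$$

Thus the derivative is $O_\prec(\epsilon^3+1/p)$, uniformly in $t$ and $\Phi$. $\square$

**Proof of Corollary 4.3:** Let $N$ be an $n\times n$ standard Gaussian matrix, independent of $U$. Then $NU$ is distributed as $X$. Diagonalizing $N'N/n$ shows that $S_1$ is distributed as $U'vU$, where $v$ is the vector of eigenvalues of $N'N/n$.

With probability tending to one, $\max_iv_i\le5$. The first four empirical moments of $v$ are $1,2,5,14$ up to $O_p(1/n)$ (Jonsson 1982). So the standardized version $d_0$ of $v$ has third and fourth moments $1$ and $3$ up to $O_p(1/n)$, and

$$A_0=M_{d_0}+O_p(n^{-1/2}),\qquad e_\pm(d_0)=\pm2+\epsilon+O_p(1/n).$$

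Apply Theorem 4.2 conditionally on $d_0$, on an event of probability tending to one on which $d_0$ is bounded, and then average. Kantorovich duality gives a coupling with $\Psi_d(M_d)-\Psi_{d_0}(A_0)=O_p(n^\kappa\rho)$.

For small $\kappa$, the derivatives of both polynomials are $1+o_p(1)$ uniformly on $[-n^\kappa,n^\kappa]$. This interval contains both spectra with probability tending to one. By Weyl's inequality,

$$(6.8)\qquad \max_j\big|\Psi_d(\lambda_j(M_d))-\Psi_{d_0}(\lambda_j(A_0))\big|=O_p(n^\kappa\rho).$$

Direct substitution gives $\Psi_d(e_\pm(d))=\pm(2-2\epsilon^2)+O_\prec(\epsilon^3)$ for every tame standardized $d$. Part [a] follows from the mean value theorem.

As for part [b], the ordered eigenvalues $\ell_j$ of $S_1$ have a density proportional to

$$(6.9)\qquad \prod_{i<j}(\ell_i-\ell_j)\prod_j\ell_j^{(n-p-1)/2}e^{-n\ell_j/2}.$$

Multiply it by $\ell_k$, differentiate with respect to $\ell_k$, and integrate. The boundary terms vanish, so

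$$\mathbb E\sum_{j\ne k}\frac{\ell_k}{\ell_k-\ell_j}=\frac{n\,\mathbb E\ell_k-n+p-1}{2}=O(n\epsilon)$$

by (F4). For $k\in\{1,p\}$ all summands have the same sign, and $\ell_k\to_p1$. Hence $\sum_{j\ne k}|\lambda_k(A_0)-\lambda_j(A_0)|^{-1}=O_p(n\epsilon^2)=O_p(p)$. This proves the claim for $A_0$. It carries over to $M_d$ by (6.8), because $n^\kappa\rho=o(p^{-1/2})$. $\square$

**Proof of Theorem 4.4:** After an orthogonally invariant mollification, $\Phi$ is smooth. The function $\Phi(M_d)$ depends on $U$ only through its column space, so its gradient is $2\epsilon^{-1}\Pi dU\nabla\Phi(M_d)$. Let $h$ be an independent copy of $d$. By (F2), the variance in question is at most

$$(6.10)\qquad \frac{C}{n\epsilon^2}\,\mathbb E\operatorname{trace}\big(\nabla\Phi(M_d)\,C_{d,h}\,\nabla\Phi(M_h)\big)\le\frac{CL^2}{p}\,\mathbb E\big\|\mathbb E(C_{d,h}\,|\,d,h,M_d,M_h)\big\| .$$

By exchangeability, $\mathbb Eh_i^2=1$ and $\mathbb Eh_ih_j=-1/(n-1)$ for $i\ne j$, and likewise for $d$. Thus $\overline{dh}$, $\overline{d^2h}$ and $\overline{dh^2}$ have second moments $O_\prec(1/n)$. In particular, the event $|\overline{dh}|>1/2$ contributes $O_\prec(1/n)$ to the last expectation in (6.10).

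Off this event, orthonormalize $d,h$ to obtain $d_1,d_2$, and write

$$dh=\overline{dh}+c_1d_1+c_2d_2+g$$

with $g$ orthogonal to $1,d_1,d_2$. Here $|c_1|+|c_2|\le C(|\overline{d^2h}|+|\overline{dh^2}|)$. By (6.2) and Theorem 4.1 [a], applied conditionally on $(d,h)$, the last expectation in (6.10) is $O_\prec(n^{-1/2}+\epsilon^2+\epsilon/p)$. Finally, $\epsilon/p\le n^{-1/2}$. $\square$

### 6.3 Proofs for Section 5

The variables $r_i:=|\mathbf x_i|^2/p-1$ are centered, are independent of the $\mathbf z_j$, and satisfy $r_i\prec p^{-1/2}$. By (F4) and a union bound, $S_1-I\prec\epsilon$ and

$$(6.11)\qquad \max_{J\subset\{1,\dots,n\}}(p+\#J)^{-1}\Big\|\sum_{i\in J}\mathbf z_i\mathbf z_i'\Big\|\prec1 .$$

Since $(\mathbf z_i\mathbf z_i')^2=p\,\mathbf z_i\mathbf z_i'$, fact (F3) then gives for tame $f$

$$(6.12)\qquad G_f-\bar fI\prec\epsilon,\qquad S_f-G_f=n^{-1}\sum_if_ir_i\mathbf z_i\mathbf z_i'\prec n^{-1/2}.$$

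We also need Theorem 3.2 and Lemma 7.5 of Dümbgen (1997), in the following form. Let $F(Q,B):=\int|x|^{-2}x'Bx\,G(x)\,Q(dx)$, and let $P$ be the law of $\mathbf z_1$. Then $F(P,B)=2(p+2)^{-1}B$ for $B\in\mathbf M$ with trace zero. Furthermore, there are universal constants $c_0,C_0>0$ with the following property. If the operator $F(Q-P,\cdot)$ on $(\mathbf M,\|\cdot\|)$ has norm at most $c_0$, then $\Sigma(Q)$ is well defined and

$$(6.13)\qquad \big\|\Sigma(Q)-I-(1+2/p)(G(Q)-I)\big\|\le C_0\,\|F(Q-P,\cdot)\|\,\|G(Q)-I\| .$$

**Proof of Theorem 5.1:** We apply (6.13) to the preconditioned measure $Q:=G_w^{-1/2}Q_w$.

*Step 1.* We show that

$$(6.14)\qquad \|F(Q-P,\cdot)\|\prec\epsilon+p^{-1/2}.$$

Let $B$ have trace zero and norm at most one, and put $\phi_i:=\mathbf z_i'B\mathbf z_i/p\in[-1,1]$. In the Frobenius geometry, the vectors $(\mathbf z_i\mathbf z_i'-I)/p$ have length at most one, and their covariance operator has norm at most $2/p^2$. The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) gives, uniformly in $B$,

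$$n^{-1}\sum_i\phi_i^2\prec n^{-1}(1+n/p^2)\,p=\epsilon^2+1/p .$$

By (6.11), again uniformly in $B$,

$$\|F(Q_w,B)\|\le\int_0^1\Big\|n^{-1}\sum_{i:|\phi_i|>t}w_i\mathbf z_i\mathbf z_i'\Big\|\,dt\prec\epsilon^2+n^{-1}\sum_i|\phi_i|\prec\epsilon+p^{-1/2}.$$

Together with $\|F(P,B)\|\le2/p$ and $F(Q_w-P,I)=G_w-I$, this proves (6.14) with $Q_w$ in place of $Q$.

With $N:=G_w^{-1/2}=I+O_\prec(\epsilon)$ and any $B\in\mathbf M$, we have

$$F(Q,B)=n^{-1}\sum_iw_i\,\frac{p\,\mathbf z_i'NBN\mathbf z_i}{(\mathbf z_i'N^2\mathbf z_i)^2}\,N\mathbf z_i\mathbf z_i'N .$$

The fraction equals $\mathbf z_i'B\mathbf z_i/p+O_\prec(\epsilon)$, uniformly in $i$ and $\|B\|\le1$. Hence $\|F(Q-Q_w,\cdot)\|\prec\epsilon$, and (6.14) follows.

*Step 2.* We expand

$$\Sigma_1:=G_w^{1/2}G(Q)G_w^{1/2}=n^{-1}\sum_iw_i\,\frac{p}{\mathbf z_i'G_w^{-1}\mathbf z_i}\,\mathbf z_i\mathbf z_i' .$$

Let $G_{(i)}:=G_w-n^{-1}w_i\mathbf z_i\mathbf z_i'$ and $D_i:=n^{-1}\sum_{j\ne i}w_j(\mathbf z_j\mathbf z_j'-I)$. Both are independent of $\mathbf z_i$. By the Sherman–Morrison formula,

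$$\frac{p}{\mathbf z_i'G_w^{-1}\mathbf z_i}=\frac{p}{\mathbf z_i'G_{(i)}^{-1}\mathbf z_i}+\epsilon^2w_i .$$

Here $G_{(i)}^{-1}=I-D_i+O_\prec(\epsilon^2)$, and $D_i\prec\epsilon$ has trace zero. Moreover $\tau(G_{(i)}^{-1})=c_1+O_\prec(1/n)$ with $c_1:=\tau(G_w^{-1})=1+O_\prec(\epsilon^2)$. Hence (F1) gives $h_i:=\mathbf z_i'D_i\mathbf z_i/p\prec n^{-1/2}$ and

$$\mathbf z_i'G_{(i)}^{-1}\mathbf z_i/p=c_1-h_i+O_\prec(\epsilon n^{-1/2}).$$

Therefore $c_1p/(\mathbf z_i'G_w^{-1}\mathbf z_i)=1+\epsilon^2w_i+h_i+O_\prec(\epsilon\rho)$ uniformly in $i$, and

$$c_1\Sigma_1=G_{\tilde w}+H+O_\prec(\epsilon\rho),\qquad H:=n^{-1}\sum_iw_ih_i\mathbf z_i\mathbf z_i' .$$

We bound $H$ by decoupling. It is four times the average, over all $J\subset\{1,\dots,n\}$, of

$$H_J:=n^{-1}\sum_{i\in J}w_i\,\frac{\mathbf z_i'D_J\mathbf z_i}{p}\,\mathbf z_i\mathbf z_i',\qquad D_J:=n^{-1}\sum_{j\notin J}w_j(\mathbf z_j\mathbf z_j'-I).$$

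Given $D_J$, the summands of $H_J$ are independent. Their expectations add up to $O_\prec(\epsilon/p)$ by the formula for $F(P,\cdot)$. Their squares add up to $O_\prec(\epsilon^2/n)$ by (F1). So (F3) gives $H_J\prec\epsilon\rho$ uniformly in $J$, and thus $H\prec\epsilon\rho$. We conclude that

$$(6.15)\qquad c_1\Sigma_1=G_{\tilde w}+O_\prec(\epsilon\rho).$$

*Step 3.* By (6.12), $G_{\tilde w}=(1+\epsilon^2\overline{w^2})G_w+O_\prec(\epsilon^3)$. Since $G(Q)$ has trace $p$, (6.15) implies $G(Q)-I\prec\epsilon^3+\epsilon\rho$. Now (6.13) and (6.14) give

$$\Sigma(Q)-G(Q)\prec(\epsilon+p^{-1/2})(\epsilon^3+\epsilon\rho)\prec\epsilon\rho .$$

By equivariance, $\Sigma(Q_w)$ is a positive multiple of $G_w^{1/2}\Sigma(Q)G_w^{1/2}=\Sigma_1+O_\prec(\epsilon\rho)$. $\square$

**Proof of Theorem 5.2:** Let $f:=1$ in the first case and $f:=d$ in the second. By (6.12),

$$A-B=\epsilon^{-1}(S_f-G_f)+O_\prec(n^{-1/2})\prec p^{-1/2}.$$

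Now let $p\le n^{0.68}$. We treat $k=1$; for $k=p$ change all signs. Partition the indices into groups on which $f$ is constant, one for each value. Let $J$ be the union of the groups with at least $p$ elements. Its complement has at most $n^{o(1)}p$ elements, so by (6.11),

$$(6.16)\qquad A=B+\Delta+O_\prec(n^{-1/2}),\qquad \Delta:=(n\epsilon)^{-1}\sum_{i\in J}f_ir_i\mathbf z_i\mathbf z_i' .$$

Put $\kappa:=\delta/30$, $\eta_0:=n^\kappa p^{-1/2}$ and $\eta:=n^{2\kappa}p^{-3/4}$. Then $\eta\le\eta_0$ and $\eta=o(p^{-2/3})$. Define

$$R_0:=\big((\lambda_1(A)+\eta_0)I-A\big)^{-1},\qquad R:=\big((\lambda_1(B)+\eta)I-B\big)^{-1}.$$

If $\|A-B\|\le\eta_0$, then $R_0^{-1}\le(3\eta_0/\eta)R^{-1}$, whence $R\le(3\eta_0/\eta)R_0$.

The matrix $R_0$ depends on $X$ only through the sums of $\mathbf x_i\mathbf x_i'$ over the groups. Multiplying the rows of one group from the left by an orthogonal matrix changes neither these sums nor the law of $X$. Therefore (F1) and (F4) give $\mathbf x_i'R_0\mathbf x_i\prec\operatorname{trace}(R_0)$ for $i\in J$. By Corollary 4.3 [b], $\operatorname{trace}(R_0)=O_p(p)$. Hence, with probability tending to one,

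$$\max_{i\in J}\mathbf z_i'R\mathbf z_i\le n^\kappa p\,\eta_0/\eta\quad\text{and}\quad\|G_1\|\le2 .$$

This event depends only on the $\mathbf z_i$. Conditionally on them, $R^{1/2}\Delta R^{1/2}$ is a sum of independent centered matrices. On the event above, the sum of their squares has norm

$$\prec\frac{1}{n\epsilon^2}\cdot\frac1p\cdot\frac{n^\kappa p\,\eta_0}{\eta}\cdot\frac1\eta=n^{-2\kappa}.$$

By (F3), $-R^{-1}\le\Delta\le R^{-1}$ with probability tending to one. The upper bound gives $\lambda_1(B+\Delta)\le\lambda_1(B)+\eta$. The lower bound, evaluated at a top eigenvector of $B$, gives $\lambda_1(B+\Delta)\ge\lambda_1(B)-\eta$. Now use (6.16) and (4.1). $\square$

### 6.4 Proofs for Section 3

**Proof of Theorem 3.1:** By equivariance, let $\Sigma_n=I$. Tyler's functional depends only on the directions of the observations, so we may take $\mathbf y_i=\mathbf x_i$ in both models.

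Condition the weights on the event that the bounds in (2.2), and in Model T also (2.3), hold with $n^{-1/2}\log n$ in place of $O_p(n^{-1/2})$. This preserves exchangeability and changes the law of $w$ by $o(1)$ in total variation. The results of Sections 4 and 5 now apply conditionally on $w$, uniformly.

Let $v:=w$ in Model C and $v:=w+\epsilon^2w^2$ in Model T. Write $v=\bar v(1+\theta d)$ with $\theta>0$ and standardized $d$. In Model T, up to errors $O_\prec(\epsilon^4+n^{-1/2})$, the empirical mean of $v$ is $1+2\epsilon^2$ and its variance is $1+2(2+\mu_3)\epsilon^2$. Hence

$$\theta=1+\theta_1\epsilon^2+O_\prec(\rho),\qquad \theta_1:=\begin{cases}\mu_3&\text{in Model T},\\0&\text{in Model C}.\end{cases}$$

Moreover $\overline{d^k}=\mu_k+O_\prec(\epsilon^2+n^{-1/2})$ for $k=3,4$, so that

$$e_\pm(d)=e_\pm+O_\prec(\rho),\qquad e_\pm:=\pm2+\mu_3\epsilon\pm(\mu_4-\mu_3^2-2)\epsilon^2 .$$

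With $U=n^{-1/2}XS_1^{-1/2}$, we have in Model C

$$(6.17)\qquad T_n=\log\gamma(I+\epsilon A_0),\qquad T_n^*=\log\gamma(I+\epsilon\theta M_d).$$

By Theorems 5.1 and 5.2, the same equations hold in Model T up to $O_\prec(\epsilon(\rho+p^{-1/2}))$, and up to $o_p(s_n)$ if $p\le n^{0.68}$. Taylor's formula and $t_n=4\epsilon+\frac43\epsilon^3+O(\epsilon^5)$ give

$$(6.18)\qquad \log\frac{1+\epsilon\theta e_+}{1+\epsilon\theta e_-}=t_n+\big(2(\mu_4-\mu_3^2)-4\mu_3+4\theta_1\big)\epsilon^3+O_\prec(\epsilon\rho)=t_n+\beta\epsilon^3+O_\prec(\epsilon\rho).$$

Define

$$Z_n:=p^{2/3}\big(\lambda_1(A_0)-\lambda_p(A_0)-4\big),\qquad Z_n^*:=p^{2/3}\big(\lambda_1(M_d)-\lambda_p(M_d)-e_++e_-\big).$$

By (F5), $Z_n$ is the sum of two variables, each converging in distribution to $\mathrm{TW}_1$. So it is tight. The density (6.9) is log-concave on a convex cone, hence $Z_n$ has a log-concave distribution. (Log-concavity of ordered eigenvalues is also exploited by Baslingker, Krishnapur and Madiman 2024.) Any subsequential limit is therefore a point mass or has a log-concave density (Borell 1974). A point mass would make $\mathrm{TW}_1$ symmetric, contrary to (F5).

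*The case $p\le n^{0.68}$.* By (6.17), (6.18), Corollary 4.3 [a], (F5) and (4.1),

$$(6.19)\qquad \frac{T_n-t_n}{s_n}=Z_n+o_p(1),\qquad \frac{T_n^*-t_n-\beta\epsilon^3}{s_n}=Z_n^*+o_p(1),$$

and $\mathbb E\phi(Z_n^*)-\mathbb E\phi(Z_n)\to0$ for every bounded Lipschitz function $\phi$. Theorem 4.4 with $L=O(p^{2/3})$ gives

$$\operatorname{Var}\big(\mathbb E(\phi(Z_n^*)\,|\,X)\big)\prec p^{1/3}(\epsilon^2+n^{-1/2})\le2n^{-0.09}.$$

Along any subsequence on which $Z_n$ converges in distribution, the conditional law of $Z_n^*$ thus converges weakly, in probability, to the same limit. This limit is continuous, so (6.19) and Pólya's theorem yield part [a]. Since $\epsilon^3/s_n=p^{5/3}/n$, equation (6.19) also yields part [b] in this case.

*The case $p>n^{0.68}$.* By (4.1), the errors in (6.17) and (6.18) are $o_p(\epsilon^3)$. By Corollary 4.3 [a] and (F5), the extreme eigenvalues of $M_d$ and $A_0$ equal $e_\pm$ and $\pm2+\epsilon$, respectively, up to $o_p(\epsilon^2)$. This proves part [b].

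It remains to verify the first equation in (6.19) for $p>n^{0.68}$, which completes the proof of the theorem's opening statement. In Model C it follows from (F5). In Model T, equivariance shows that $\Sigma(\widehat P_n)$ is a multiple of $S_1^{1/2}(I+N)S_1^{1/2}$, where $I+N$ is Tyler's estimator for the rows of $U$. The matrix $N$ has trace zero, is independent of $S_1$, and has a law invariant under orthogonal conjugation.

We claim that $N\prec n^{-1/2}$. For $w=1$, the term $\epsilon^2w_i$ in Step 2 of the proof of Theorem 5.1 does not depend on $i$. That step therefore shows that $\Sigma_1$ is a multiple of $G_1$ up to $O_\prec(\epsilon/p+\epsilon n^{-1/2}+\epsilon^2n^{-1/2})$, and by (6.13) and (6.14) so is $\Sigma(\widehat P_n)$. The claim follows from (6.12).

Given $S_1$, apply (F1) to $N$ in a Haar-distributed eigenbasis. For any fixed unit vector $u$ this gives $\mathbb P\{|u'Nu|>t\|N\|\}\le2e^{-cpt^2}$. By polarization and a net, the restriction of $N$ to a pair of fixed subspaces of dimensions at most $k$ has norm $O_\prec((k/(np))^{1/2})$.

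Put $\Delta:=\epsilon^{-1}S_1^{1/2}NS_1^{1/2}$ and $R:=((\lambda_1(A_0)+\eta)I-A_0)^{-1}$ with $\eta:=p^{-3/4}$. The bound derived from (6.9) holds for all $p$ satisfying (2.1), so $\operatorname{trace}(R)=O_p(p)$. Split the spectrum of $R$ into $O(\log n)$ dyadic classes, with largest eigenvalues $a_l\le1/\eta$ and dimensions $k_l\le2\operatorname{trace}(R)/a_l$. The $(l,m)$ block of $R^{1/2}\Delta R^{1/2}$ has norm

$$\prec p^{-1}\big(a_la_m(k_l+k_m)\big)^{1/2}\le 2p^{-1}\big(\operatorname{trace}(R)/\eta\big)^{1/2}=O_p(p^{-1/8}).$$

As in the proof of Theorem 5.2, it follows that $|\lambda_1(A_0+\Delta)-\lambda_1(A_0)|\le\eta$ with probability tending to one. The same holds for $\lambda_p$, and the first equation in (6.19) follows. $\square$

**Proof of Corollary 3.2:** Passing to subsequences, assume that $p^{5/3}/n\to c\in[0,\infty]$ and that the distribution function of $(T_n-t_n)/s_n$ converges to some $H$. This function is continuous, and it is strictly increasing on $\{0<H<1\}$.

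If $c<\infty$, Theorem 3.1 [a] shows that the supremum in [b] converges in probability to $\sup_x|H(x-\beta c)-H(x)|$. Likewise the coverage probability converges to $H(H^{-1}(1-\alpha)+\beta c)$. The first limit is $0$, and the second is $1-\alpha$, exactly when $c=0$.

If $c=\infty$, Theorem 3.1 [b] shows that the supremum tends to one in probability. The coverage probability tends to one if $\beta>0$ and to zero if $\beta<0$. $\square$

**Proof of Theorem 3.4:** The two statistics are $1+\epsilon\lambda_1(A_0)$ and $1+\epsilon\theta\lambda_1(M_d)$. The proof of Theorem 3.1 applies with $\lambda_1$ in place of $\lambda_1-\lambda_p$. The limit distribution is $\mathrm{TW}_1$, and the shift is

$$b_n:=\epsilon(e_+-2-\epsilon)=(\mu_3-1)\epsilon^2+(\mu_4-\mu_3^2-2)\epsilon^3 .$$

For $p\le n^{0.68}$, consistency is therefore equivalent to $b_n=o(s_n)$. For $p>n^{0.68}$ it fails, because all fluctuations and errors are $o_p(\epsilon^3)$, while $|b_n|$ is at least of order $\epsilon^3$. Finally, $\epsilon^2/s_n=p^{7/6}n^{-1/2}$ and $\epsilon^3/s_n=p^{5/3}/n$. $\square$

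## 7 Some final remarks

The exponent $0.68$ has no special meaning. Any number strictly between $2/3$ and $9/13$ satisfies (4.1) and could be used instead. The threshold $3/5$, in contrast, is exact.

The constant $\beta=6$ for Efron's bootstrap in Model T has two sources. A contribution of $2$ comes from the fourth moment of the Poisson weights. The remaining $4$ arises because Tyler's estimator gives an observation drawn $k$ times an effective weight of about $k+k^2p/n$.

Our arguments do not cover dimensions outside the range (2.1), an estimated center, or the symmetrized estimator of Dümbgen (1997, 1998). They also rely on rotation invariance, so consistency up to $n^{3/5}$ for non-elliptical distributions is not established here.

## References

- BASLINGKER, J., M. KRISHNAPUR AND M. MADIMAN (2024). Log-concavity in one-dimensional Coulomb gases and related ensembles. Preprint
- BEKERMAN, F., A. FIGALLI AND A. GUIONNET (2015). Transport maps for β-matrix models and universality. *Comm. Math. Phys.* **338**, 589–619
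- BERAN, R. AND M.S. SRIVASTAVA (1985). Bootstrap tests and confidence regions for functions of a covariance matrix. *Ann. Statist.* **13**, 95–115
- BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252
- COUILLET, R., F. PASCAL AND J.W. SILVERSTEIN (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.* **139**, 56–78
- DAVIDSON, K.R. AND S.J. SZAREK (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1, pp. 317–366, North-Holland, Amsterdam
- DÜMBGEN, L. (1997). The asymptotic behavior of Tyler's M-estimator of scatter in high dimension. Extended version of Dümbgen (1998), Universität Heidelberg
- DÜMBGEN, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* **50**, 471–491
- EL KAROUI, N. AND E. PURDOM (2019). The non-parametric bootstrap and spectral analysis in moderate and high-dimension. *Proc. Mach. Learn. Res.* **89**, 2115–2124
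- ERDŐS, L., A. KNOWLES AND H.-T. YAU (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837–1926
- FELDHEIM, O.N. AND S. SODIN (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* **20**, 88–123
- FIGALLI, A. AND A. GUIONNET (2016). Universality in several-matrix models via approximate transport maps. *Acta Math.* **217**, 81–176
- HAN, F., S. XU AND W.-X. ZHOU (2018). On Gaussian comparison inequality and its application to spectral analysis of large random matrices. *Bernoulli* **24**, 1787–1833
- JONSSON, D. (1982). Some limit theorems for the eigenvalues of a sample covariance matrix. *J. Multivariate Anal.* **12**, 1–38
- LAU, L.C. AND A. RAMACHANDRAN (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751
- LOPES, M.E., N.B. ERICHSON AND M.W. MAHONEY (2023). Bootstrapping the operator norm in high dimensions: error estimation for covariance matrices and sketching. *Bernoulli* **29**, 428–450
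- MECKES, E.S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press
- NICA, A. AND R. SPEICHER (1996). On the multiplication of free N-tuples of noncommutative random variables. *Amer. J. Math.* **118**, 799–837
- PRÆSTGAARD, J. AND J.A. WELLNER (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Prob.* **21**, 2053–2086
- RAMÍREZ, J.A., B. RIDER AND B. VIRÁG (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* **24**, 919–944
- TROPP, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434
- TYLER, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234–251
- XIE, J. (2026). Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices. arXiv:2608.15053
- ZHANG, T., X. CHENG AND A. SINGER (2016). Marčenko–Pastur law for Tyler's M-estimator. *J. Multivariate Anal.* **149**, 114–123
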